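# Pairwise Density Ratios Do Not Give the $1/\varepsilon^2$ Rate in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing data across policies is a basic difficulty in reinforcement learning, and *density ratios* are a standard tool for it. Amortila, Foster, Jiang, Sekhari and Xie (2024) showed that realizable density ratios and a realizable optimal value function permit sample-efficient exploration under coverability. Their sample complexity scales as $\varepsilon^{-4}$ when ratios between *pairs* of policies are realizable, and as $\varepsilon^{-2}$ when ratios against *mixtures* are realizable. They asked whether pairs suffice for the faster rate. In this paper, we prove that they do not. With coverability $C$, every learner needs $\Omega(C^{4/3}\varepsilon^{-7/3})$ episodes, even when the horizon is three, both function classes have polylogarithmic log-cardinality, and the output policy is unrestricted. Three is the smallest horizon at which the quadratic rate fails. We also improve the upper bound from $\varepsilon^{-4}$ to $\varepsilon^{-3}$.

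## 1 Introduction

A reinforcement learning agent must judge new policies from data collected by old ones. *Coverability* [2] limits this distribution shift by requiring that some distribution covers all candidate policies. Together with Bellman completeness, it allows an $\varepsilon$-optimal policy to be learned at the rate $\varepsilon^{-2}$. Completeness is restrictive, which motivates replacing it with a model of the density ratios between policies.

Amortila et al. [1] made this replacement with the GLOW algorithm. Their main assumption is that a known class contains the occupancy ratio of every pair of candidate policies. It gives the rate $\varepsilon^{-4}$ [1, Theorem 3.2]. To recover $\varepsilon^{-2}$, they require the class to contain ratios against mixtures of policies [1, Theorem 3.1], which can make it exponentially larger. They leave open whether the rate under the pairwise assumption can be improved to $\varepsilon^{-2}$ [1, Section 3.2].

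We answer this question negatively, with a lower bound of $\Omega(C^{4/3}\varepsilon^{-7/3})$ episodes under exactly their assumptions. It follows that the minimax regret over $T$ episodes is $\Omega(T^{4/7})$. We complement this with an $\widetilde O(\varepsilon^{-3})$ upper bound in general and an $\widetilde O(\varepsilon^{-2})$ upper bound at horizon two. We do not determine the exact exponent, which our results place in $[7/3,3]$.

**Technical Contributions.** A lower bound must hide useful states from the learner, although the weight class describes how any two policies differ. Our construction has three ingredients.

1. Each initial action has rare *private states* that look like common states. Low-degree polynomials define them, so they have short descriptions but are invisible in a few samples.
2. Policies that differ in the first two layers overlap in at most one of many contexts. A pairwise ratio therefore involves only two polynomials.
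3. A *lock* gives private and common states the same optimal value. The value class therefore reveals nothing about where the private states are.

## 2 Preliminaries

This section reviews the closest earlier work.

**Density Ratio Modeling.** In offline reinforcement learning, realizable ratios can replace completeness for policy optimization [3, 4] and evaluation [5]. These works use a fixed data distribution. Online methods [1, 6] must also collect the data, so the denominator of the relevant ratio is a growing mixture of policies. We show that modeling only its individual components has an unavoidable polynomial cost.

**Lower Bounds under Coverage.** Hidden random subsets of a large state space underlie lower bounds for offline learning [7, 8] and agnostic policy learning [9]. We also hide subsets, but must supply a small realizable ratio class. For this purpose we use the limited independence of polynomial hashing [10]. Our final testing step is the standard change of measure for bandits [11].

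## 3 Learning with Pairwise Density Ratios

In this section, we state the problem and then give the lower and upper bounds.

### 3.1 Problem Setup

We use the setting of [1]. An episodic MDP has horizon $H$ and countable state and action spaces, with each state belonging to one layer. Rewards are nonnegative and sum to at most one. Write $z_h=(s_h,a_h)$, let $d_h^\pi$ be its law under policy $\pi$, and let $J(\pi)$ be the expected total reward. The optimal value is $J^\star$.

The learner knows a finite class $\mathcal F$ of $[0,1]$-valued functions and a finite class $\mathcal W$ of $[0,\infty]$-valued functions on state-action pairs. Let $\pi_f$ be the greedy policy of $f$, and put $\Pi=\{\pi_f:f\in\mathcal F\}$.

**Assumption 1 (Realizability and Coverability).**

1. The optimal action-value function $Q^\star$ belongs to $\mathcal F$.
2. For all $\pi,\pi'\in\Pi$ and $h\in[H]$, some $w\in\mathcal W$ equals $d_h^\pi/d_h^{\pi'}$ on layer $h$. Here $0/0=1$ and $y/0=\infty$ for $y>0$.
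3. For every $h$, we have $\sum_z\max_{\pi\in\Pi}d_h^\pi(z)\le C$.

The last condition is equivalent to the existence of distributions $\mu_h$ with $d_h^\pi\le C\mu_h$ for all $\pi\in\Pi$.

The learner may execute and output arbitrary randomized, history-dependent policies. Its output $\widehat\pi$ is *$\varepsilon$-optimal* if $J^\star-J(\widehat\pi)\le\varepsilon$. For a measure $\nu$, we write $\nu[\varphi]=\sum_z\nu(z)\varphi(z)$. The notation $\widetilde O$ hides logarithmic factors in $H$, $C$ and $1/\varepsilon$.

### 3.2 The Quadratic Rate Is Unattainable

Our main result is the following.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $C\ge3$ and $0<\varepsilon\le c/\sqrt C$, there are classes with*
$$\log|\mathcal F|=O(\log(C/\varepsilon)),\qquad \log|\mathcal W|=O(\log^2(C/\varepsilon)),$$
*and a family of horizon-three MDPs satisfying Assumption 1 with these classes. Every learner that uses at most*
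$$c\,C^{4/3}\varepsilon^{-7/3}$$
*episodes outputs an $\varepsilon$-optimal policy with probability less than $1/2$ on some member of the family.*

Taking $C=3$ rules out every bound of the form $\varepsilon^{-2}\,\mathrm{polylog}(|\mathcal F||\mathcal W|/\varepsilon)$, whatever its dependence on $H$ and $C$. The theorem also rules out square-root regret.

**Corollary 1.** *Let $C\ge3$, and let $T$ exceed a sufficiently large constant times $C^{5/2}$. Under Assumption 1, the minimax expected regret over $T$ episodes is $\Omega((CT)^{4/7})$, even for $H=3$ and $\log(|\mathcal F||\mathcal W|)=O(\log^2T)$.*

### 3.3 Upper Bounds via Weighted Bellman Tests

Let $V_f(s)=\max_a f(s,a)$, with value zero after layer $H$. Define
$$\widehat\Delta_{f,h}=f(z_h)-r_h-V_f(s_{h+1})\in[-2,1],\qquad
\Delta_{f,h}(z)=\mathbb E[\widehat\Delta_{f,h}\mid z_h=z].$$
Let $m$ be the smallest positive integer with $m\ge6HC\log_2(1+m)/\varepsilon$, and set
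$$\Phi=\Big\{\frac1{1+w_1+\dots+w_j}:0\le j<m,\ w_i\in\mathcal W\Big\},$$
$$\iota=\log\frac{4H|\mathcal F||\Phi|}{\delta},\qquad K=\lceil32H\iota/\varepsilon\rceil.$$

The algorithm first estimates each $\mathbb E V_f(s_1)$ by its average $\widehat v_f$ over $\lceil32\varepsilon^{-2}\log(4|\mathcal F|/\delta)\rceil$ initial states. It then runs $m$ batches. Before batch $t$, a function $f$ *survives* if
$$\sum_{\text{episodes of batches }1,\dots,t-1}\log\big(1+\varphi(z_h)\widehat\Delta_{f,h}/4\big)\le\iota
\quad\text{for all }h\in[H],\ \varphi\in\Phi.$$
The algorithm chooses a survivor $f_t$ with the largest $\widehat v_f$, or any $f_t$ if none survives, and runs $\pi_t=\pi_{f_t}$ for $K$ episodes. It outputs the uniform mixture of $\pi_1,\dots,\pi_m$.

**Theorem 2.** *Under Assumption 1, for $\varepsilon,\delta\in(0,1)$, the output is $\varepsilon$-optimal with probability at least $1-\delta$. The number of episodes is*
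$$\widetilde O\Big(\frac{H^3C^2\log|\mathcal W|}{\varepsilon^3}+\frac{H^2C\log(2|\mathcal F|/\delta)}{\varepsilon^2}\Big).$$

**Remark 1 (comparison with previous work).** The combination of optimism and truncated weights is that of GLOW [1]. The improvement comes from using only $\widetilde O(HC/\varepsilon)$ distinct policies, which shortens the description of the mixture ratios. ◁

The horizon in Theorem 1 cannot be reduced.

**Proposition 1.** *If $H\le2$, then $\widetilde O(C\varepsilon^{-2}\log(2|\mathcal F|/\delta))$ episodes suffice under conditions 1 and 3 of Assumption 1.*

## 4 Construction: Hidden Private States

This section defines the family in Theorem 1.

### 4.1 Hiding States via Polynomial Keys

Let $q$ be the largest power of two with $q^3\le C/(48\varepsilon)$, and put
$$p=q^{20},\qquad L=\log_2q,\qquad \eta=q^{-20},\qquad \rho=\frac{C}{3q^2}.$$
For sufficiently small $c$, the condition $\varepsilon\le c/\sqrt C$ ensures that $\rho\le1$ and that $q$ exceeds any required absolute constant. We write $\mathbb F_q$ and $\mathbb F_p$ for the fields of these orders.

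**Arms, Plans and Contexts.** An *arm* is $a=(a_0,a_1)\in\mathbb F_q^2$. A *plan* is $u=(u_0,u_1,u_2)\in\mathbb F_q^3$, and its arm is $(u_0,u_1)$. For a *context* $x=(x_1,x_2)\in\mathbb F_q^2$, define
$$\ell_x(a)=a_1+x_1a_0,\qquad b_x(u)=u_2+x_2u_0.$$
In each context, $\ell_x$ partitions the arms into $q$ cells of size $q$.

**Keys.** For every context and arm, a *key* $g_{x,a}:\mathbb F_p\to\mathbb F_p^2$ is a pair of polynomials of degree less than $L$. Its graph is
$$E_{x,a}=\{(\xi,g_{x,a}(\xi)):\xi\in\mathbb F_p\}\subset\mathbb F_p^3.$$
A table $g$ of keys is *admissible* if its $q^4$ graphs are pairwise disjoint.

**Dynamics.** Fix an admissible $g$ and a parameter
$$\theta^\star=(u^\star,\kappa^\star)\in\Theta=\mathbb F_q^3\times[q^7].$$
We call $\kappa^\star$ the *password* and write $a^\star$ for the arm of $u^\star$. The MDP $M_{\theta^\star,g}$ starts at the *root* with probability $\rho$. Otherwise it follows a separate idle chain with one action per layer. From the root, it proceeds as follows.

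1. The learner chooses an arm $a$. Nature independently draws a uniform context $x$ and a hidden coin $X\sim\mathrm{Bernoulli}(1/q)$. It draws $\omega$ uniformly from $E_{x,a}$ if $X=1$, and uniformly from $\mathbb F_p^3$ if $X=0$. The next state is $(x,\ell_x(a),\omega)$.

2. A state $(x,\ell,\omega)$ is *private to arm $a'$* if $\ell_x(a')=\ell$ and $\omega\in E_{x,a'}$. It is *common* if there is no such arm. The learner chooses $b\in\mathbb F_q$.
   - A common state leads to $\mathsf{win}$ or $\mathsf{lose}$ with equal probabilities.
   - At a state private to $a'$, let $u$ be the unique plan with arm $a'$ and $b_x(u)=b$. With probability $1/2$, the next state is $\mathsf{lock}(u)$. Otherwise it is $\mathsf{win}$ if $u=u^\star$, and $\mathsf{lose}$ if $u\ne u^\star$.

3. The states $\mathsf{win}$ and $\mathsf{lose}$ have one action and pay $1/2$ and $0$, respectively. At $\mathsf{lock}(u)$, the actions are $0,1,\dots,q^7$. The payment is $1/2$ if $u\ne u^\star$ and the action is $\kappa^\star$, and is zero otherwise.

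**Candidate Policies.** For $\theta=(u,\kappa)$, the policy $\pi_\theta$ plays the arm of $u$ and then $b_x(u)$. It plays $0$ at $\mathsf{lock}(u)$ and $\kappa$ at every other lock.

To remove ties, playing $\pi_{\theta^\star}(s)$ at any state $s$ earns an independent bonus of $1/6$ with probability $\eta$. The total reward remains at most one. A common action space is obtained by padding with duplicate actions that earn no bonus.

### 4.2 Theoretical Guarantees

The first lemma verifies the assumptions.

**Lemma 1.** *There are classes with $|\mathcal F|\le q^{10}$ and $|\mathcal W|\le q^{30}p^{4L}$ for which every $M_{\theta^\star,g}$ satisfies Assumption 1.*

For the second lemma, consider a learner whose episodes all start at the root. It may *mark* at most one episode, before that episode begins. Let $B_{\theta^\star}$ be the event that at least one of the following occurs:

- arm $a^\star$ is played more than $N=\lfloor q^3/100\rfloor$ times;
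- password $\kappa^\star$ is played at a lock;
- arm $a^\star$ is played in the marked episode.

**Lemma 2.** *Draw $\theta^\star$ and an admissible $g$ independently and uniformly. For sufficiently large $q$, every learner using at most $10^{-4}q^5$ root episodes satisfies $\Pr(B_{\theta^\star})\le0.1$.*

The exponent can be read from the construction. There are $q^3$ plans, and the correct one has an advantage of order $1/q$. Without recognizing private states, the learner needs order $q^2$ root episodes to test each plan. This gives order $q^5/\rho\asymp q^7/C$ episodes at accuracy $\rho/q\asymp C/q^3$. Appendix B gives the proof.

**Discussion on Assumptions.** As in [1], coverability is measured over the greedy class $\Pi$. We do not claim the lower bound for coverability over all policies. The result is consistent with the mixture guarantee of [1], because a mixture can overlap one policy in all $q^2$ contexts, and the corresponding ratio can then involve all $q^2$ of that policy's keys.

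## 5 Conclusion

This paper showed that pairwise density ratio realizability, value realizability and coverability do not permit the $\varepsilon^{-2}$ rate (Theorem 1), answering the question of [1]. The obstruction first appears at horizon three (Proposition 1). Together with Theorem 2, this places the optimal exponent between $7/3$ and $3$. Its exact value remains open.

## A Omitted Details for Section 3

### A.1 Proof of Theorem 2

Write $d_{t,h}=d_h^{\pi_t}$ and $\nu_{t,h}=\sum_{i<t}d_{i,h}$.

**Concentration.** Fix $f,h,\varphi$, and let $Y=\varphi(z_h)\widehat\Delta_{f,h}/4$ in each episode. Then $|Y|\le\varphi(z_h)/2\le1/2$. Expectations in this paragraph are conditional on earlier episodes.

For $f=Q^\star$, the product $\prod(1+Y)$ is a nonnegative martingale. For any $f$, the inequality $(1+Y)^{-1}\le1-Y+2Y^2$ shows that
$$\prod\frac{\exp(\mathbb EY-2\mathbb EY^2)}{1+Y}$$
is a nonnegative supermartingale. By Ville's maximal inequality and a union bound, all these products stay below $e^\iota$ with probability at least $1-\delta/2$. On this event, $Q^\star$ always survives, and every survivor satisfies
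$$\nu_{t,h}[\varphi\Delta_{f,h}]\le2\nu_{t,h}[\varphi^2]+8\iota/K. \tag{1}$$

By Hoeffding's inequality, all $\widehat v_f$ have error at most $\varepsilon/8$ with probability at least $1-\delta/2$. Optimism and telescoping of the residuals then give
$$J^\star-J(\pi_t)\le\frac\varepsilon4+\sum_h d_{t,h}[\Delta_{f_t,h}]. \tag{2}$$

**Change of Measure.** Fix $h$ and omit it from the notation. Choose $w_i=d_i/d_t$ for $i<t$. The resulting $\varphi_t\in\Phi$ equals $d_t/(d_t+\nu_t)$ wherever $d_t+\nu_t>0$. In particular, if $d_t=0<\nu_t$, then some $w_i$ is infinite and $\varphi_t=0$. Using (1), $\Delta_{f_t}\le1$ and $\nu_t\varphi_t\le d_t$, we obtain
$$d_t[\Delta_{f_t}]=\nu_t[\varphi_t\Delta_{f_t}]+d_t[\varphi_t\Delta_{f_t}]\le3d_t[\varphi_t]+8\iota/K. \tag{3}$$

**Coverability Potential.** We use a version of the potential argument of [2]. Fix $z$ with $\bar d=\max_{\pi\in\Pi}d^\pi(z)>0$. Since $y\le\log_2(1+y)$ on $[0,1]$, at this $z$ we have
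$$\sum_{t=1}^m d_t\varphi_t\le\bar d\sum_{t=1}^m\frac{d_t}{\bar d+\nu_t}\le\bar d\sum_{t=1}^m\log_2\frac{\bar d+\nu_{t+1}}{\bar d+\nu_t}\le\bar d\log_2(1+m).$$
Summing over $z$ and combining with (2) and (3) yields
$$J^\star-J(\widehat\pi)\le\frac\varepsilon4+\frac{3HC\log_2(1+m)}m+\frac{8H\iota}K\le\varepsilon.$$
The episode count follows from $|\Phi|\le m|\mathcal W|^m$. ∎

### A.2 Proof of Proposition 1

It suffices to treat $H=2$. Let $A(s)=\{\pi(s):\pi\in\Pi\}$. Coverability gives $\mathbb E|A(s_1)|\le C$. If $a_1$ is drawn uniformly from $A(s_1)$, then
$$|A(s_1)|\,\mathbf 1\{a_1=\pi_f(s_1)\}\,\widehat\Delta_{f,1}$$
has mean $d_1^{\pi_f}[\Delta_{f,1}]$ and second moment at most $4C$. With probability $1-\delta$, median-of-means estimates all these means within $\varepsilon/16$ from $O(C\varepsilon^{-2}\log(2|\mathcal F|/\delta))$ episodes. Discard every $f$ whose estimate exceeds $\varepsilon/16$. This retains $Q^\star$, and every remaining function has first-layer error at most $\varepsilon/8$.

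Now run the algorithm of Section 3.3 with $\Phi=\{(f-f')_+/4:f,f'\in\mathcal F\}$, so that $\iota=O(\log(2|\mathcal F|/\delta))$. At layer two, $\Delta_f=f-Q^\star$. Applying (1) with $\varphi=(\Delta_f)_+/4$ gives $\nu_t[(\Delta_f)_+^2]\le64\iota/K$.

For every nonnegative $\varphi$, we have $\varphi\Delta_f\le2\varphi^2+(\Delta_f)_+^2/8$. Hence (1) holds at layer two for $\varphi_t$ as well. The rest of Appendix A.1 gives suboptimality at most $9\varepsilon/8$. Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎

### A.3 Proof of Corollary 1

Choose $\varepsilon$ so that $T=cC^{4/3}\varepsilon^{-7/3}$. The condition on $T$ ensures $\varepsilon\le c/\sqrt C$. The uniform mixture of the executed policies has suboptimality equal to the regret $\sum_{t\le T}(J^\star-J(\pi_t))$ divided by $T$. By Theorem 1, on some instance the expected regret is at least $T\varepsilon/2=\Omega((CT)^{4/7})$. ∎

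## B Omitted Details for Section 4

### B.1 Main Proof of Theorem 1

Lemma 1 gives the assumptions and the class sizes. Suppose that a learner uses $n\le10^{-6}q^5/\rho$ episodes and returns an $\varepsilon$-optimal policy with probability at least $1/2$ on every instance.

Fix an instance and a policy $\widehat\pi$. Conditional on starting at the root, let $\alpha$ be the probability that it plays $a^\star$, and let $\beta$ be the probability that it plays $\kappa^\star$ at a lock.

Every layer-two state-action pair leads to $\mathsf{win}$ with probability at most $1/2$. This probability is zero at states private to an arm other than $a^\star$, and such a state is reached with probability at least $(1-\alpha)/q$. The payment of $1/2$ is therefore obtained with probability at most
$$\frac12-\frac{1-\alpha}{2q}+\beta.$$
The policy $\pi_{\theta^\star}$ obtains it with probability $1/2$ and maximizes the bonus. Thus
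$$J^\star-J(\widehat\pi)\ge\frac\rho2\Big(\frac{1-\alpha}{2q}-\beta\Big).$$
Since $\varepsilon\le C/(48q^3)=\rho/(16q)$, every $\varepsilon$-optimal policy satisfies
$$\alpha\ge\frac12\qquad\text{or}\qquad\beta\ge\frac1{8q}. \tag{4}$$

We now build a learner that uses only root episodes. It runs the original learner, simulating the initial-state draws and the idle episodes, whose law is the same in all instances. It aborts if more than $10^{-5}q^5$ root episodes are needed. By Markov's inequality, this has probability at most $0.1$. Otherwise, it runs the output policy for $8q$ further root episodes and marks the first. For large $q$, it uses at most $10^{-4}q^5$ root episodes in total.

With probability at least $0.4$, the simulation finishes with an $\varepsilon$-optimal policy. Conditional on this, (4) implies that $B_{\theta^\star}$ occurs with probability at least $\min\{1/2,1-e^{-1}\}=1/2$. Hence $\Pr(B_{\theta^\star})\ge0.2$ on every instance, contradicting Lemma 2.

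Finally, $q>(C/(384\varepsilon))^{1/3}$, so
$$10^{-6}q^5/\rho=3\cdot10^{-6}q^7/C\ge c\,C^{4/3}\varepsilon^{-7/3}$$
for sufficiently small $c$. ∎

### B.2 Proof of Lemma 1

**Value Realizability.** First ignore the bonus. The layer-three values depend only on $\theta^\star$. Outside the idle chain, every layer-two state-action pair has optimal value $1/4$, because it leads with probability $1/2$ to a state of value $1/2$ and otherwise to a state of value zero. The valuable state is:

- $\mathsf{win}$, from a common state;
- $\mathsf{lock}(u)$, from a private state with $u\ne u^\star$;
- $\mathsf{win}$, from a private state with $u=u^\star$.

Every root action therefore has value $1/4$ too. The resulting action-value function $\bar Q_{\theta^\star}$ does not depend on $g$, and $\pi_{\theta^\star}$ is optimal at every state. Restoring the bonus gives, at layer $h$,
$$Q^\star(s,a)=\bar Q_{\theta^\star}(s,a)+\frac\eta6\big(\mathbf 1\{a=\pi_{\theta^\star}(s)\}+3-h\big).$$
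Call this function $f_{\theta^\star}$. Its unique greedy policy is $\pi_{\theta^\star}$. We take $\mathcal F=\{f_\theta:\theta\in\Theta\}$.

**Coverability.** We bound $\sum_z\max_{\pi\in\Pi} d_h^\pi(z)$ conditional on starting at the root. At layer one it equals $q^2$.

At layer two, fix $(x,\ell,b)$. A policy with arm $a$ that uses this triple assigns to $\omega$ the mass
$$\frac1{q^2}\Big(\frac{1-1/q}{p^3}+\frac{\mathbf 1\{\omega\in E_{x,a}\}}{qp}\Big). \tag{5}$$
The cell contains $q$ arms, and each graph has $p$ points. The sum over $\omega$ of the largest mass is thus at most $2/q^2$. There are $q^4$ triples, giving at most $2q^2$.

At layer three, $\mathsf{win}$ and $\mathsf{lose}$ contribute at most $2$. The pair $(\mathsf{lock}(u),0)$ is used only by policies with plan $u$, with probability at most $1/q$. These pairs contribute at most $q^2$. A candidate policy plays a nonzero lock action only after visiting a state private to another arm, which has probability at most $q/p^2$. All such actions contribute at most $|\Theta|q/p^2\le1$.

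Each layer is therefore bounded by $2q^2$. Including the idle chain, coverability is at most $1+2\rho q^2=1+2C/3\le C$.

**Ratio Realizability.** Fix $\theta=(u,\kappa)$ and $\theta'=(u',\kappa')$. Their layer-one ratio does not depend on the instance.

At layer two, (5) is positive for every $\omega$, so the supports do not depend on $g$. If $u=u'$, the ratio is one. Otherwise, outside the idle chain, the supports intersect only in contexts satisfying
$$u_1-u_1'+x_1(u_0-u_0')=0,\qquad u_2-u_2'+x_2(u_0-u_0')=0.$$
There is one such context if $u_0\ne u_0'$, and none if $u_0=u_0'$. In that context, (5) determines the ratio from two keys. Everywhere else, the supports determine whether it is $0$, $1$ or $\infty$.

For layer three, condition on the played arm and the context. By admissibility, the layer-two state is private to that arm with probability $1/q+(1-1/q)p^{-2}$. It is private to each other arm in the cell with probability $(1-1/q)p^{-2}$. Hence the layer-three occupancies do not depend on $g$.

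The ratio on all layers is thus determined by $(\theta,\theta',\theta^\star)$ and two keys. Each key has $p^{2L}$ possible values. Taking all resulting functions gives $|\mathcal W|\le q^{30}p^{4L}$. ∎

### B.3 Proof of Lemma 2

Let $n\le10^{-4}q^5$ be the episode budget. All $o(1)$ terms tend to zero as $q\to\infty$, uniformly over learners.

**Step 1: Removing Negligible Events.** Define a *clean* process $P_{\theta^\star}$ by three changes:

- The keys are independent and uniform, without conditioning on admissibility.
- There are no bonuses.
- The layer-two transition treats the state as private to the played arm if $X=1$, and as common if $X=0$.

Two independent keys agree at a given $\xi$ with probability $p^{-2}$, so their graphs intersect with probability at most $1/p$. A uniform table is therefore inadmissible with probability at most $q^8/p$. When $X=0$, the state is private with probability at most $q/p^2$. The real and clean processes can thus be coupled with failure probability at most
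$$q^8/p+3n\eta+nq/p^2=o(1).$$

Let $P_0$ be the clean process in which private states never lead to $\mathsf{win}$, going to $\mathsf{lose}$ instead, and locks never pay. It does not depend on $\theta^\star$.

To compare probabilities of $B_{\theta^\star}$, we stop each process at the action that first triggers this event, before the environment responds. In a stopped process, at most $N$ plays of $a^\star$ receive a response, and no lock pays.

**Step 2: Masking the Target Arm.** Draw in advance the variables $(x_i,X_i,\omega_i)_{i\le N}$ for the first $N$ plays of $a^\star$. Write $\omega_i=(\xi_i,y_i)\in\mathbb F_p\times\mathbb F_p^2$. In either stopped clean process, the keys $g_{x,a^\star}$ enter only through this list.

Condition on $(x_i,X_i,\xi_i)_{i\le N}$. Suppose that the $\xi_i$ are distinct and that each context has at most $L$ indices with $X_i=1$. A uniform polynomial of degree less than $L$ has independent uniform values at any $L$ distinct points. Keys in different contexts are independent, so all the $y_i$ are independent and uniform.

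Each index has a given context and $X_i=1$ with probability $q^{-3}$. The supposition therefore fails with probability at most
$$\frac{N^2}p+q^2\Big(\frac N{q^3}\Big)^{L+1}\le q^{-14}+q^{-4}.$$

Define *masked* processes $\widetilde P_{\theta^\star}$ and $\widetilde P_{0,a^\star}$ by making $\omega$ uniform and independent of $X$ whenever $a^\star$ is played. The coin still determines the transition. After stopping, each masked process is within total variation $o(1)$ of its clean counterpart.

**Step 3: Change of Measure.** Condition on the keys of all other arms, which have the same law in both masked processes. The stopped processes then differ only in the layer-three state of episodes with arm $a^\star$ and second action $b_x(u^\star)$.

In such an episode, $X$ is independent of everything the learner has observed before choosing its second action. The probabilities of $(\mathsf{win},\mathsf{lose},\mathsf{lock}(u^\star))$ are therefore
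$$\Big(\frac12-\frac1{2q},\ \frac12,\ \frac1{2q}\Big)\ \text{ under }\widetilde P_{0,a^\star},\qquad
\Big(\frac12,\ \frac12-\frac1{2q},\ \frac1{2q}\Big)\ \text{ under }\widetilde P_{\theta^\star}.$$
Their KL divergence is $\frac1{2q}\log\frac q{q-1}\le q^{-2}$.

In the unstopped process $\widetilde P_{0,a^\star}$, let $N_u$ count the episodes with second action $b_x(u)$ among the first $N$ plays of $a^\star$. By the chain rule, the divergence between the stopped transcripts satisfies
$$\mathrm{KL}\big(\widetilde P_{0,a^\star}\,\big\|\,\widetilde P_{\theta^\star}\big)\le q^{-2}\,\mathbb E_{\widetilde P_{0,a^\star}}[N_{u^\star}].$$
The unstopped null process does not depend on $u_2^\star$ or $\kappa^\star$. Moreover, the counts $N_u$ sum to at most $N$ over the $q$ plans with arm $a^\star$. The divergence averaged over $\theta^\star$ is hence at most $N/q^3\le0.01$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{0.005}<0.071$.

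**Step 4: The Null Probability.** Under $P_0$, the unstopped transcript is independent of $\theta^\star$. At most $n/(N+1)$ arms are played more than $N$ times, at most $n$ passwords are tried, and at most one arm is played in a marked episode. Thus
$$\mathbb E_{\theta^\star}P_0(B_{\theta^\star})\le\frac n{q^2(N+1)}+\frac n{q^7}+\frac1{q^2}\le0.01+o(1).$$

Combining the four steps gives $\Pr(B_{\theta^\star})\le0.081+o(1)\le0.1$ for sufficiently large $q$. ∎
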